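\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Brownian distance covariance, one variable at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sz\'ekely and Rizzo proved that the Brownian covariance of two random vectors
equals their distance covariance. We give a short, self-contained proof. Inside
a mean squared covariance, a Brownian motion can be exchanged for a plane wave,
and the theorem follows by making this exchange twice. No expansion in products
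of distances, double centering or tensor product is needed, and finite first
moments suffice. The same argument shows that the two coefficients agree
whenever the Brownian covariance exists.
\end{abstract}

\noindent\emph{Key words and phrases.} Distance covariance, Brownian
covariance, independence, characteristic function.

\section{Introduction}

The dependence between random vectors $X\in\R^p$ and $Y\in\R^q$ can be measured
by averaging $|\Cov(u(X),v(Y))|^2$ over a rich family of functions $u$ and $v$.
The \emph{distance covariance} $\mathcal V$ of Sz\'ekely, Rizzo and Bakirov
\cite{srb07} uses plane waves, with a singular weight on their frequencies. The
\emph{Brownian covariance} $\mathcal W$ of Sz\'ekely and Rizzo \cite{sr09} uses
the paths of two independent Brownian motions $W$ and $W'$. The main result of
the latter paper, its Theorem~8, is that $\mathcal W=\mathcal V$ when $X$ and
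$Y$ have finite second moments. We prove it by changing one function at a time:
\[
\Cov\bigl(W(X),W'(Y)\bigr)\ \longrightarrow\
\Cov\bigl(e^{i\ip tX},W'(Y)\bigr)\ \longrightarrow\
\Cov\bigl(e^{i\ip tX},e^{i\ip sY}\bigr).
\]
Both steps preserve the averaged square, by the same one-variable identity.

The original proof expands each of $\mathcal W^2$ and $\mathcal V^2$ into
expected products of distances and compares the results. It controls existence
through fourth moments and the tails of Gaussian suprema. The simplest proof
known to us is that of Lyons \cite[Propositions 3.5 and 3.7]{lyons}. He starts
from the expected product of two doubly centered distances. Using Hilbert space
embeddings, he rewrites it in terms of a barycenter in a tensor product, and he
identifies the squared norm of that barycenter with $\mathcal V^2$ for one pair
of embeddings and with $\mathcal W^2$ for another. This also shows that first
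moments are enough. Both proofs quote the singular integral that underlies the
weight. For other Gaussian fields, see B\"ottcher, Keller-Ressel and Schilling
\cite{bks} and Kanagawa et al.\ \cite{khss}; for a comparison of the various
definitions, see Janson \cite{janson}.

The present proof is simpler than those of \cite{sr09} and \cite{lyons} in two
respects:
\begin{itemize}
\item[(i)] It does not pass through a distance formula for the pair $(X,Y)$.
Distances are never centered, and a distance in $\R^p$ is never multiplied by
one in $\R^q$. The algebra, the integrability estimates and the tensor product
that handle such products all disappear.
\item[(ii)] Every integral is scalar. The only tools are the Fubini--Tonelli
theorem, the Cauchy--Schwarz inequality and three integrals from one-variable
calculus. These also evaluate the singular integral, with its constant.
\end{itemize}

The one-variable ingredients are not new. That $W(x)$ and $e^{i\ip tx}-1$ have
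the same inner products is the classical spectral description of Brownian
motion, and Lyons's proof rests on it too. Our Lemma~\ref{L:exchange} is in
essence his equation (3.4) for these two embeddings, with complex weights. For
real weights its Fourier side is the squared martingale difference divergence
of Shao and Zhang \cite{sz}. Our contribution is to observe that the
two-variable theorem follows from this lemma by Tonelli's theorem, much as
Plancherel's theorem in the plane follows from the theorem on the line.

Sections \ref{S:dcov} and \ref{S:bcov} contain the whole proof.
Section~\ref{S:ext} and the Appendix give further consequences of the method.

\section{Distance covariance}\label{S:dcov}

\subsection{Notation and the weight function}

We write $|x|$ for the Euclidean norm and $\ip tx$ for the inner product. The
pairs $(X',Y')$ and $(X'',Y'')$ are independent copies of $(X,Y)$. For complex
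random variables, $\Cov(A,B)=E[AB]-E[A]E[B]$, with no conjugation. On
$\R^d\setminus\{0\}$ let
\[
w_d(t)=\frac1{c_d|t|^{d+1}},\qquad
c_d=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}.
\]
The following formula is well known; see \cite[Lemma 1]{sr09} and \cite{etr}. We
prove it by writing $w_d$ as a mixture of Gaussian functions, a device familiar
from Schoenberg \cite{schoenberg}.

\begin{lemma}\label{L:weight}
For every $x\in\R^d$,
\[
\int_{\R^d}(1-\cos\ip tx)\,w_d(t)\,dt=|x|.
\]
\end{lemma}

\begin{proof}
By rotation, take $x=(|x|,0,\dots,0)$. The gamma integral gives
\[
w_d(t)=\int_0^\infty u^{(d-1)/2}e^{-\pi u|t|^2}\,du.
\]
Since $\int_\R e^{-\pi ur^2}dr=u^{-1/2}$, integrating out $t_2,\dots,t_d$
leaves $\int_0^\infty e^{-\pi ut_1^2}du=1/(\pi t_1^2)$. The claim thus reduces
to the classical integral $\int_\R(1-\cos(|x|t_1))\,t_1^{-2}\,dt_1=\pi|x|$.
\end{proof}

\subsection{Definition}

The joint and marginal characteristic functions of $X$ and $Y$ satisfy
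\[
f_{X,Y}(t,s)-f_X(t)f_Y(s)=\Cov\bigl(e^{i\ip tX},e^{i\ip sY}\bigr),
\]
so the definition in \cite{srb07,sr09} reads as follows.

\begin{definition}
The \emph{distance covariance} $\mathcal V(X,Y)\ge0$ is given by
\begin{equation}\label{e:V}
\mathcal V^2(X,Y)=\int_{\R^p}\int_{\R^q}
\bigl|\Cov\bigl(e^{i\ip tX},e^{i\ip sY}\bigr)\bigr|^2\,w_q(s)\,ds\;w_p(t)\,dt.
\end{equation}
\end{definition}

\section{Brownian covariance}\label{S:bcov}

\subsection{Definition}

Let $W$ and $W'$ be Brownian motions indexed by $\R^p$ and $\R^q$, normalized
as in \cite{sr09}. That is, they are centered Gaussian fields with continuous
paths and covariance function
\begin{equation}\label{e:K}
K(x,x')=|x|+|x'|-|x-x'|.
\end{equation}
They are independent of each other and of the random vectors. The symbols $E$
and $\Cov$ always refer to the random vectors, \emph{with the paths held
fixed}. We write $E_W$ and $E_{W'}$ for integration over the paths, and
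$\EE$ for the total expectation.

\begin{definition}
Put $X_W=W(X)-E[W(X)]$ and $Y_{W'}=W'(Y)-E[W'(Y)]$, and form $X'_W$ and
$Y'_{W'}$ from $(X',Y')$ with the same paths. The \emph{Brownian covariance}
$\mathcal W(X,Y)\ge0$ is given by
\begin{equation}\label{e:W}
\mathcal W^2(X,Y)=\EE[X_WX'_WY_{W'}Y'_{W'}].
\end{equation}
\end{definition}

\subsection{Existence}

\begin{theorem}\label{T:exist}
If $E(|X|+|Y|)<\infty$, then the product in \eqref{e:W} is well defined and
integrable, and
\begin{equation}\label{e:square}
\mathcal W^2(X,Y)=E_{W'}E_W\bigl|\Cov\bigl(W(X),W'(Y)\bigr)\bigr|^2.
\end{equation}
\end{theorem}

\begin{proof}
We have $E_WE[W(X)^2]=2E|X|<\infty$. Hence $E[W(X)^2]<\infty$ for almost every
path, $X_W$ is defined, and $\EE X_W^2\le2E|X|$. The same holds for $Y$. Each of
$X_WY'_{W'}$ and $X'_WY_{W'}$ has independent square integrable factors, so it
is square integrable, and the product of the two is integrable. With the paths
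fixed, $X_WY_{W'}$ and $X'_WY'_{W'}$ are independent with common mean
$\Cov(W(X),W'(Y))$. This gives \eqref{e:square}.
\end{proof}

The last step is the one used in \cite{sr09} to show that \eqref{e:W} is
nonnegative.

\subsection{The identity $\mathcal W=\mathcal V$}

\begin{lemma}[Exchange]\label{L:exchange}
Let $X\in\R^p$ and $Z\in\mathbb C$ be jointly distributed, with $E|X|<\infty$
and $E|Z|^2<\infty$, and let $W$ be independent of $(X,Z)$. Then
\begin{equation}\label{e:exchange}
E_W\bigl|\Cov(W(X),Z)\bigr|^2
=\int_{\R^p}\bigl|\Cov\bigl(e^{i\ip tX},Z\bigr)\bigr|^2\,w_p(t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Let either $U(x)=W(x)$, with $m$ the law of $W$, or $U(x)=e^{i\ip tx}-1$, with
$m(dt)=w_p(t)\,dt$. In both cases
\begin{equation}\label{e:gram}
\int U(x)\overline{U(x')}\,dm=K(x,x').
\end{equation}
In the first case this is the definition of $W$. In the second it follows from
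Lemma~\ref{L:weight}: the function $|U(x)|^2=2(1-\cos\ip tx)$ is integrable,
and $U(x)\overline{U(x')}$ has odd imaginary part and real part
\[
(1-\cos\ip tx)+(1-\cos\ip t{x'})-(1-\cos\ip t{x-x'}).
\]

Covariances ignore additive constants, so we may assume $EZ=0$. If $(X',Z')$ is
an independent copy of $(X,Z)$, each side of \eqref{e:exchange} then equals
\begin{equation}\label{e:common}
\int\bigl|E[U(X)Z]\bigr|^2dm
=\int E\bigl[U(X)\overline{U(X')}\,Z\overline{Z'}\bigr]\,dm
=E\bigl[K(X,X')\,Z\overline{Z'}\bigr].
\end{equation}
Fubini's theorem applies because $\int|U(x)U(x')|\,dm\le2|x|^{1/2}|x'|^{1/2}$
and $E[|X|^{1/2}|Z|]<\infty$, both by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{T:main}
If $X\in\R^p$ and $Y\in\R^q$ have finite first moments, and in particular if
they have finite second moments, then
\[
\mathcal W(X,Y)=\mathcal V(X,Y)<\infty.
\]
\end{theorem}

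\begin{proof}
Apply Lemma~\ref{L:exchange} first to $X$ and $W$, with $Z=W'(Y)$, which is
square integrable for almost every fixed path $W'$. Then apply it to $Y$ and
$W'$, with the bounded variable $Z=e^{i\ip tX}$ for each fixed $t$. By
Theorem~\ref{T:exist} and Tonelli's theorem,
\begin{align*}
\mathcal W^2(X,Y)
&=E_{W'}E_W\bigl|\Cov\bigl(W(X),W'(Y)\bigr)\bigr|^2\\
&=\int_{\R^p}E_{W'}\bigl|\Cov\bigl(e^{i\ip tX},W'(Y)\bigr)\bigr|^2\,w_p(t)\,dt\\
&=\int_{\R^p}\int_{\R^q}
\bigl|\Cov\bigl(e^{i\ip tX},e^{i\ip sY}\bigr)\bigr|^2\,w_q(s)\,ds\;w_p(t)\,dt
=\mathcal V^2(X,Y).\qedhere
\end{align*}
\end{proof}

\section{Extensions}\label{S:ext}

\subsection{The formula in distances}

The expansion on which the original proof depends \cite[Theorem 7]{sr09} can be
recovered afterwards from \eqref{e:common}.

\begin{corollary}\label{C:dist}
If $X$ and $Y$ have finite second moments, then $\mathcal W^2(X,Y)$ and
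$\mathcal V^2(X,Y)$ both equal
\[
E\bigl[|X-X'||Y-Y'|\bigr]+E|X-X'|\,E|Y-Y'|-2E\bigl[|X-X'||Y-Y''|\bigr].
\]
\end{corollary}

\subsection{The exact moment condition}

The integral \eqref{e:V} has a value in $[0,\infty]$ for every distribution. Say
that $\mathcal W(X,Y)$ \emph{exists} if $E|W(X)|$ and $E|W'(Y)|$ are finite for
almost all paths and the product in \eqref{e:W} is integrable.

\begin{theorem}\label{T:sharp}
The Brownian covariance $\mathcal W(X,Y)$ exists if and only if
\begin{equation}\label{e:half}
E\bigl[(1+|X|^{1/2})(1+|Y|^{1/2})\bigr]<\infty,
\end{equation}
and in that case it equals $\mathcal V(X,Y)$.
\end{theorem}

Corollary~\ref{C:dist} and Theorem~\ref{T:sharp} are proved in the Appendix.

\section{Summary}

Brownian paths and weighted plane waves give the same mean squared covariance
against any square integrable random variable. That variable may itself be a
Brownian path or a plane wave evaluated at the other vector. Two exchanges
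therefore turn Brownian covariance into distance covariance, without computing
either coefficient.

\appendix
\section{Proofs of the extensions}

\subsection{Proof of Corollary \ref{C:dist}}

Take $Z=Y_{W'}$ in \eqref{e:common}. The terms $|X|$ and $|X'|$ of $K(X,X')$
contribute nothing, since $E[|X||Z|]<\infty$ and $EZ=0$. By \eqref{e:square},
\begin{equation}\label{e:A1}
\mathcal W^2(X,Y)=-E_{W'}E\bigl[|X-X'|\,Y_{W'}Y'_{W'}\bigr].
\end{equation}
Let $b(y)=E|y-Y|$ and $\beta=E|Y-Y'|$. Centering \eqref{e:K} in both arguments
shows that the field $y\mapsto W'(y)-E[W'(Y)]$ has covariance function
$b(y)+b(y')-|y-y'|-\beta$. Its variance at $y$ is at most $2b(y)$. Hence
\[
E_{W'}[Y_{W'}Y'_{W'}]=b(Y)+b(Y')-|Y-Y'|-\beta,\qquad
E_{W'}|Y_{W'}Y'_{W'}|\le b(Y)+b(Y').
\]
Since $b(Y)$ and $|X-X'|$ are square integrable, the inequality allows us to
interchange the expectations in \eqref{e:A1}. Substitute the equality, and note
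that $|X-X'|b(Y)$ and $|X-X'|b(Y')$ both have mean $E[|X-X'||Y-Y''|]$. This
proves the formula for $\mathcal W^2$, and Theorem~\ref{T:main} gives it for
$\mathcal V^2$.\qed

\subsection{Proof of Theorem \ref{T:sharp}}

Consider the following functions of the paths:
\[
A=E|W(X)|,\quad B=E|W'(Y)|,\quad C=E|W(X)W'(Y)|,\quad D=E|X_WY_{W'}|,
\]
the last being defined when $A$ and $B$ are finite. Multiplying out
$X_WY_{W'}$ gives $D\le C+3AB$ and $C\le D+3AB$. Also,
$\EE|X_WX'_WY_{W'}Y'_{W'}|=\EE D^2$.

Assume \eqref{e:half}. The $L^2$ norms of $W(x)$ and $W(x)W'(y)$ are
$(2|x|)^{1/2}$ and $2|x|^{1/2}|y|^{1/2}$. By Minkowski's integral inequality,
$A$, $B$ and $C$ are square integrable, and by independence so is $AB$. Thus
$\EE D^2<\infty$, so $\mathcal W$ exists and \eqref{e:square} holds as before.
The proof of Lemma~\ref{L:exchange} needs only
\[
E\bigl[(1+|X|^{1/2})(1+|Z|)\bigr]<\infty.
\]
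Indeed, this condition makes $\Cov(W(X),Z)$ well defined for almost every path,
is preserved when $Z$ is centered, and justifies \eqref{e:common}. It holds for
$Z=W'(Y)$ and almost every path $W'$, by \eqref{e:half} and Tonelli's theorem.
It also holds for $Y$ in place of $X$ and any bounded $Z$. The proof of
Theorem~\ref{T:main} therefore applies unchanged.

Conversely, assume that $\mathcal W$ exists. Choose $M$ so that the event
$G=\{A\le M\}$ has probability at least $3/4$. Let $\kappa>0$ be the median of
the absolute value of an $N(0,2)$ variable. For each $x$, the event
$|W(x)|\ge\kappa|x|^{1/2}$ has probability at least $1/2$, so its intersection
with $G$ has probability at least $1/4$. Therefore
\[
M\ge E_W[\mathbf 1_GA]=E\,E_W\bigl[\mathbf 1_G|W(X)|\bigr]
\ge\frac\kappa4\,E|X|^{1/2}.
\]
Likewise $E|Y|^{1/2}<\infty$. It follows that $A$, $B$ and $AB$ are integrable.
Since $\EE D^2<\infty$, the variable $C\le D+3AB$ is integrable too. Finally,
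$\EE C=(4/\pi)E[|X|^{1/2}|Y|^{1/2}]$, and \eqref{e:half} follows.\qed

\end{document}
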